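# Cooperative MARL with Mean-Field Interaction: Minimax Sample Complexity for Every Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field control (MFC) makes cooperative multi-agent reinforcement learning (MARL) tractable by replacing $N$ agents with a continuum, at the cost of an error that no amount of data removes. This paper determines the sample complexity of the $N$-agent problem itself, jointly in $N$ and the accuracy $\epsilon$, up to powers of $\log(1/\epsilon)$. Agents have finite state and action spaces $\mathcal X,\mathcal U$, and interact through unknown Lipschitz functions of their empirical state and action distributions. Let $d=|\mathcal X|+|\mathcal U|-2$. Under the usual contraction condition, the complexity is $\min\{N,1/\epsilon\}^d\max\{1,1/(N\epsilon^2)\}$. It peaks at $\epsilon^{-d-1}$ and then falls to $\epsilon^{-d}$ as agents are added. Beyond contraction there is a second critical discount factor, past which the peak disappears and rare transitions become the bottleneck. A multi-bandwidth kernel algorithm attains these rates for all parameters, with a simulator or online, and needs neither controllability nor regular optimal policies. The lower bounds match whenever contraction holds or the two Lipschitz constants of the dynamics sum to more than one. Under contraction, we also determine the complexity when all agents must share one randomized policy.

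## 1. Introduction

A team of $N$ agents has exponentially many joint states and actions. When the agents are homogeneous, the standard remedy is to let $N\to\infty$ and learn the limiting MFC problem [6, 9, 11, 15].

Gu, Guo, Wei and Xu [9] carried out this program for agents that interact through both their state and their action distributions. Their kernel algorithm, MFC-K-Q, uses noiseless transitions of the limit. Its sample complexity does not involve $N$, and it approximates the $N$-agent Q function within $O(\epsilon+N^{-1/2})$. The analysis requires a small discount factor, controllable dynamics and Lipschitz optimal policies.

This leaves open the question that motivates the approach: how many observations of the actual $N$-agent system are needed to control it within $\epsilon$? The mean-field guarantee gives no answer when $N<\epsilon^{-2}$. For larger discount factors, the known approximation bounds require still more agents [14]. One can instead treat the table of state-action counts as a finite Markov decision problem, but its size is of order $N^{|\mathcal X||\mathcal U|-1}$.

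**Our work.** Let $L_\mu$ and $L_\nu$ be the Lipschitz constants of the transition kernel in the state and action distributions, and let $\gamma$ be the discount factor. The answer depends on

$$d=|\mathcal X|+|\mathcal U|-2,\qquad \alpha=\min\Big\{1,\frac{\log(1/\gamma)}{\log(1+L_\mu)}\Big\},\qquad \kappa=d-(d+2)\alpha .$$

Theorem 2.3 gives the minimax rate for every $N$ and every small $\epsilon$. It has three consequences.

- Uniformly in $N$, the complexity is $\epsilon^{-\max\{2(d+1)/(1+\alpha),\ d/\alpha\}}$, with no approximation error. In the regime of [9] this is $\epsilon^{-d-1}$. It lies strictly between the noiseless rate $\epsilon^{-d}$ and the $\epsilon^{-d-2}$ required by general Lipschitz problems of dimension $d$ [17].
- The sign of $\kappa$ decides whether agents help learning. If $\kappa<0$, intermediate populations are the hardest. If $\kappa>0$, the rate never decreases in $N$, and in the intermediate range it is set by transitions of vanishing probability.
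- Coordination has a statistical price. Under contraction and for $N\le1/\epsilon$, the best centralized policy takes $N^{(|\mathcal U|-1)/2}$ times more samples to learn than the best common policy (Theorem 7.1).

The upper bound holds for all parameters. The lower bound matches it except when $L_\mu+L_\nu\le1<\gamma(1+L_\mu)$. In that range we obtain it only with $d-1$ in place of $d$, for $|\mathcal X|\ge3$.

| Work | Data | Guarantee for $N$ agents | Samples, up to logarithms |
|---|---|---|---|
| Count tables with [3] | $N$ agents | $\epsilon$ | $N^{\lvert\mathcal X\rvert\lvert\mathcal U\rvert-1}\epsilon^{-2}$ |
| [9] | noiseless limit | $\epsilon+N^{-1/2}$, small $\gamma$ | time to cover $\epsilon^{-(\lvert\mathcal X\rvert\lvert\mathcal U\rvert-1)}$ points |
| This paper, $\alpha=1$ | $N$ agents | $\epsilon$ | $\min\{N,1/\epsilon\}^d\max\{1,1/(N\epsilon^2)\}$ |
| This paper, any $\gamma$ | $N$ agents | $\epsilon$ | $\Psi_\alpha(N,\epsilon)$ of Lemma 2.2 |

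*Table 1: Comparison of guarantees.*

**Organization.** Section 2 gives the model and the main result. Section 3 studies the value function. Sections 4 and 5 present and analyze the algorithm. Section 6 proves the lower bounds, Section 7 treats common policies, and Section 8 discusses related work. All lemmas are proved in the Appendix.

**Notation.** $\mathcal P(\mathcal X)$ is the probability simplex on $\mathcal X$, and $\mathcal P_N(\mathcal X)$ is the set of empirical distributions of $N$ points. $\|\cdot\|$ is the $l_1$ norm. Constants $C,C_1,\dots$ and $\epsilon_0$ are positive and depend only on $|\mathcal X|,|\mathcal U|,\gamma,L_\mu,L_\nu$. We write $a\lesssim b$ for $a\le Cb$.

## 2. MARL with Mean-Field Interaction and its Complexity

### 2.1. Set-up and Assumptions

Let $|\mathcal X|,|\mathcal U|\ge2$, $\gamma\in(0,1)$ and $L_\mu,L_\nu>0$. A *pair* $c=(\mathbf x,\mathbf u)\in\mathcal X^N\times\mathcal U^N$ consists of a state profile and an action profile. Write $z(c)=(\mu,\nu)$ for their empirical distributions. The *type* of agent $j$ is $(x^j,u^j)$, and $m_\xi(c)$ is the number of agents of type $\xi$.

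At the pair $c$, an agent of type $\xi$ receives $\tilde r(\xi,z(c))$ and moves according to $P(\xi,z(c))\in\mathcal P(\mathcal X)$, independently of the other agents.

**Assumption 2.1.** We have $0\le\tilde r\le1$. For every $\xi$, $z=(\mu,\nu)$ and $z'=(\mu',\nu')$,

$$|\tilde r(\xi,z)-\tilde r(\xi,z')|\le\|\mu-\mu'\|+\|\nu-\nu'\|,$$
$$\|P(\xi,z)-P(\xi,z')\|\le L_\mu\|\mu-\mu'\|+L_\nu\|\nu-\nu'\|.$$

For $L_\mu=L_\nu=L_P$, this is the model class of [9], up to an affine normalization of rewards. The convergence theorem there also assumes $\gamma(1+2L_P)<1$.

Let $r(c)$ be the average reward of the agents, and let $Pf(c)$ be the expectation of $f$ at the next profile. A policy chooses action profiles, and may use the history and randomization. Set

$$V^\pi(\mathbf x)=\mathbb E^\pi_{\mathbf x}\sum_{t\ge0}\gamma^tr(c_t),\qquad V^*=\sup_\pi V^\pi .$$

The policy $\pi$ is *$\epsilon$-optimal at* $\mathbf x$ if $V^\pi(\mathbf x)\ge V^*(\mathbf x)-\epsilon$.

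The functions $P$ and $\tilde r$ are unknown. One *sample* is one transition of the team: the next state and the reward of each agent. A *simulator* returns a sample at any requested pair, as does the $N$-agent simulator in [9]. Let $n^*(N,\epsilon)$ be the least $n$ for which some algorithm, using at most $n$ adaptive calls, returns a policy that is $\epsilon$-optimal at all profiles, with probability at least $2/3$ in every model satisfying Assumption 2.1.

### 2.2. The Minimax Rate

For $\epsilon\in(0,1]$, put $s_-(\epsilon)=\max\{N^{-1},\epsilon^{1/\alpha}\}$ and $s_+(\epsilon)=\max\{N^{-1/2},\epsilon^{1/\alpha}\}$. Define

$$\Psi_\alpha(N,\epsilon)=\max_{s_-(\epsilon)\le s\le s_+(\epsilon)}F(s),\qquad F(s)=\min\Big\{N,\frac1{\epsilon s^{1-\alpha}}\Big\}^d\,\frac{s^{2\alpha}}{\epsilon^2}.\tag{2.1}$$

To interpret (2.1), consider a transition of probability $p$. It makes the next state distribution fluctuate by $s\approx\sqrt{p/N}$, and the value by $s^\alpha$. Averaging out this noise takes $s^{2\alpha}/\epsilon^2$ samples. The same noise smooths the value, so that $p$ is needed only to precision $\epsilon s^{1-\alpha}$. The first factor of $F$ counts the cells of that width. The worst $s$ determines the rate.

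**Lemma 2.2 (Explicit rate).** If $\kappa\le0$, then

$$\Psi_\alpha(N,\epsilon)=\begin{cases}N^{d-\alpha}\epsilon^{-2},&N\le\epsilon^{-2/(1+\alpha)},\\ N^{\kappa/2}\epsilon^{-d-2},&\epsilon^{-2/(1+\alpha)}\le N\le\epsilon^{-2/\alpha},\\ \epsilon^{-d/\alpha},&N\ge\epsilon^{-2/\alpha}.\end{cases}$$

If $\kappa>0$, then

$$\Psi_\alpha(N,\epsilon)=\begin{cases}N^{d-\alpha}\epsilon^{-2},&N\le\epsilon^{-2/(1+\alpha)},\\ N^{\kappa/(1-\alpha)}\epsilon^{-2/(1-\alpha)},&\epsilon^{-2/(1+\alpha)}\le N\le\epsilon^{-1/\alpha},\\ \epsilon^{-d/\alpha},&N\ge\epsilon^{-1/\alpha}.\end{cases}$$

Moreover, $\Psi_\alpha(N,1)=1$, and for $0<\epsilon'\le\epsilon\le1$,

$$(\epsilon/\epsilon')^2\le\frac{\Psi_\alpha(N,\epsilon')}{\Psi_\alpha(N,\epsilon)}\le(\epsilon/\epsilon')^{\max\{d+2,\,d/\alpha\}}.\tag{2.2}$$

Let $q=3$ if $\gamma(1+L_\mu)\ne1$, and $q=d+5$ otherwise.

**Theorem 2.3 (Minimax sample complexity).** For all $N\ge1$ and $\epsilon\le\epsilon_0$,

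$$n^*(N,\epsilon)\lesssim\Psi_\alpha(N,\epsilon)\log^q(1/\epsilon).$$

Conversely,

$$n^*(N,\epsilon)\gtrsim\begin{cases}\Psi_\alpha(N,\epsilon)&\text{if }\gamma(1+L_\mu)\le1,\\ \Psi_\alpha(N,\epsilon)/\log(1/\epsilon)&\text{if }L_\mu+L_\nu>1.\end{cases}$$

In either case, $\sup_Nn^*(N,\epsilon)$ equals $\epsilon^{-\max\{2(d+1)/(1+\alpha),\ d/\alpha\}}$ up to powers of $\log(1/\epsilon)$.

The two bounds follow from Theorems 5.1 and 6.1. For the last claim, Lemma 2.2 shows that the supremum is reached near $N=\epsilon^{-2/(1+\alpha)}$ if $\kappa\le0$, and at large $N$ otherwise.

## 3. Dynamic Programming and Regularity of the Value Function

The optimal value is the unique solution of

$$V^*(\mathbf x)=\max_{\mathbf u}\,(r+\gamma PV^*)(\mathbf x,\mathbf u).$$

Let $\rho(\mathbf x,\mathbf x')$ be the fraction of agents whose states differ in the two profiles. Let $\mathcal F(K,\alpha)$ be the set of permutation-invariant functions on $\mathcal X^N$ with $|f(\mathbf x)-f(\mathbf x')|\le K\rho(\mathbf x,\mathbf x')^\alpha$.

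The first lemma uses the coupling argument of [4, 14]. Its exponent does not involve $L_\nu$, because the controller can use the same action profile in both coupled systems.

**Lemma 3.1 (Continuity of $V^*$).** If $\gamma(1+L_\mu)\ne1$, then $V^*\in\mathcal F(C,\alpha)$. Otherwise, $V^*\in\mathcal F(C/(1-\alpha'),\alpha')$ for every $\alpha'\in(0,1)$.

The next lemma is the basis of the upper bound. It measures the error in each transition probability against the noise of that transition alone.

**Lemma 3.2 (Sensitivity).** Let $f\in\mathcal F(1,\alpha)$. Consider a profile with independent coordinates, of which $m$ have law $p$ and the others have fixed laws. Let $\Gamma(p)$ be the expectation of $f$. For $p,p'\in\mathcal P(\mathcal X)$, put

$$\Delta_y=\frac mN|p(y)-p'(y)|,\qquad \sigma_y=\frac1N\sqrt{1+m\max\{p(y),p'(y)\}}.$$

Then

$$|\Gamma(p)-\Gamma(p')|\le3|\mathcal X|\max_y\min\{\Delta_y^\alpha,\ \Delta_y\sigma_y^{\alpha-1}\}.$$

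## 4. Algorithm via Multi-Bandwidth Kernel Regression and an Optimistic Bellman Operator

The algorithm estimates the individual kernel on the $d$-dimensional space of $(\mu,\nu)$. It uses box kernels, with one bandwidth for each possible noise level.

Its inputs are $\alpha$ and $K\ge1$ with $V^*\in\mathcal F(K,\alpha)$, a confidence parameter $\iota\ge1$, and a set of *levels* $\eta\in\{1/2,1/4,\dots,\eta_0\}$.

**Bins.** At level $\eta$, use the noise scales and bandwidths

$$\mathcal S_\eta=\big\{\min\{2^js_-(\eta),s_+(\eta)\}:j=0,1,\dots\big\},\qquad a=a(\eta,s)=\eta s^{1-\alpha}.$$

They satisfy

$$\eta^{1/\alpha}\le a\le\min\{\eta,s\},\qquad s\ge1/N.\tag{4.1}$$

For each $s$, partition $\mathcal P_N(\mathcal X)\times\mathcal P_N(\mathcal U)$ by a grid of side $a$ in its $d$ free coordinates. There are at most $2^d\min\{N,1/a\}^d$ nonempty cells, each of diameter at most $2da$.

A *bin* is a tuple $(\eta,s,D,\xi,M)$, where $D$ is such a cell, $\xi$ is a type, and $M\in\{1,2,4,\dots\}$ satisfies $N\eta^{1/\alpha}/2<M\le N$. A type is *large* at $c$ if $m_\xi(c)\ge N\eta^{1/\alpha}$. The pair $c$ *meets* the bin if $z(c)\in D$, the type $\xi$ is large, and $M\le m_\xi(c)<2M$.

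When a sample is taken at $c$, each non-full bin met by $c$ stores one *record*. A record contains the reward and the next states of the first $M$ agents of type $\xi$. A bin is *full* after

$$k=\lceil\iota s^2/a^2\rceil=\lceil\iota s^{2\alpha}/\eta^2\rceil$$

records. A pair is *$\eta$-known* if all bins of level $\eta$ that it meets are full.

**Estimates.** Let $\eta(c)$ be the smallest level at which $c$ is known. If there is none, set $\eta(c)=1$ and use a fixed default reward in $[0,1]$ and a fixed default law for every type.

Otherwise let $\eta=\eta(c)$, and use the defaults for types that are not large. For a large type with $m$ agents, $c$ meets one full bin for each $s\in\mathcal S_\eta$. Let $\hat p_s$ be the empirical law of the next states stored there. Estimate the reward by a reward stored in one of these bins. Estimate the transition law by any $p\in\mathcal P(\mathcal X)$ such that

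$$\frac mN|p(y)-\hat p_s(y)|\le C_1a(\eta,s)\quad\text{for all }y\text{ and all }s\in\mathcal S_\eta\text{ with }s\ge\frac{\sqrt{mp(y)}}N.\tag{4.2}$$

Use the default if there is no solution. All choices depend on $c$ only through its counts. Denote the resulting estimates of $r(c)$ and $Pf(c)$ by $\hat r(c)$ and $\hat Pf(c)$.

**Planning.** Define

$$\hat Q_f(c)=\hat r(c)+\gamma\hat Pf(c)+C_2K\eta(c),$$
$$\hat Bf(\mathbf x)=\min_{\mathbf x'}\Big\{\max_{\mathbf u}\hat Q_f(\mathbf x',\mathbf u)+K\rho(\mathbf x,\mathbf x')^\alpha\Big\}.\tag{4.3}$$

The constants $C_1,C_2$ come from Lemma 5.2. Since $\rho^\alpha$ is a metric, $\hat B$ maps $\mathcal F(K,\alpha)$ into itself. It is monotone and a $\gamma$-contraction. Its iterates therefore converge linearly to a fixed point $\hat V\in\mathcal F(K,\alpha)$. The *greedy policy* maximizes $\hat Q_{\hat V}(\mathbf x,\cdot)$.

**Algorithm 1.**

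- *With a simulator.* While some pair is not $\eta_0$-known, sample it. Then return the greedy policy.
- *Online.* Before each episode, compute the greedy policy. Follow it for $T=\lceil\log(1/\eta_0)/\log(1/\gamma)\rceil$ steps, storing records as above.

Online episodes may start at arbitrary profiles that depend on the past. In particular, they may be consecutive blocks of one trajectory without resets.

## 5. Convergence and Sample Complexity Analysis

**Theorem 5.1 (Upper bound).** Let Assumption 2.1 hold, $N\ge1$, $\epsilon\le\epsilon_0$ and $\delta\in(0,1)$. Put

$$\bar n=C\,\Psi_\alpha(N,\epsilon)\log^{q-1}(1/\epsilon)\log\frac1{\epsilon\delta}.$$

For suitable inputs, each of the following holds with probability at least $1-\delta$.

1. With a simulator, Algorithm 1 makes at most $\bar n$ calls and returns a policy that is $\epsilon$-optimal at every profile.
2. Online, in all but $\bar n$ episodes the policy is $\epsilon$-optimal at the starting profile. Episodes have length $T\lesssim\log(1/\epsilon)$.

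The proof relies on the following lemma.

**Lemma 5.2 (Model error).** There are $C,C_1,C_2$ such that, for $\iota=C\log(1/(\eta_0\delta))$, the following holds with probability at least $1-\delta/2$. At all times, for all pairs $c$ and all $f\in\mathcal F(K,\alpha)$,

$$|\hat r(c)+\gamma\hat Pf(c)-r(c)-\gamma Pf(c)|\le C_2K\eta(c).\tag{5.1}$$

*Proof of Theorem 5.1.* First suppose $\gamma(1+L_\mu)\ne1$, and take $K$ from Lemma 3.1. Let $\eta_0$ be the largest power of $1/2$ with $6C_2K\eta_0\le(1-\gamma)\epsilon$. Work on the event of Lemma 5.2.

*Step 1: the greedy policy.* By (5.1), $\max_{\mathbf u}\hat Q_{V^*}(\mathbf x',\mathbf u)\ge V^*(\mathbf x')$. Since $V^*\in\mathcal F(K,\alpha)$, this gives $\hat BV^*\ge V^*$. Monotonicity yields $\hat V\ge V^*$.

Let $\pi$ be greedy and $c=(\mathbf x,\pi(\mathbf x))$. Taking $\mathbf x'=\mathbf x$ in (4.3) and applying (5.1) to $\hat V$,

$$\hat V(\mathbf x)\le r(c)+\gamma P\hat V(c)+2C_2K\eta(c).$$

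Iterate this inequality in the true model, with the function $\eta(\cdot)$ frozen:

$$V^*(\mathbf x)-V^\pi(\mathbf x)\le2C_2K\,\mathbb E^\pi_{\mathbf x}\sum_{t\ge0}\gamma^t\eta(c_t).\tag{5.2}$$

*Step 2: capacity of the bins.* At level $\eta$ there are $O(\log(1/\eta))$ choices of $s$, and as many of $M$. For fixed $s,\xi,M$, the number of cells times $k$ is at most $2^{d+1}\iota F(s)$, where $F$ is taken at accuracy $\eta$. Hence level $\eta$ can hold a total of

$$n(\eta)\lesssim\iota\log^2(1/\eta)\,\Psi_\alpha(N,\eta)\tag{5.3}$$

records. Each simulator call adds a record at level $\eta_0$, so there are at most $n(\eta_0)$ calls. At termination $\eta(\cdot)\equiv\eta_0$. The first claim follows from (5.2) and (2.2).

*Step 3: online learning.* Let $\mathcal G_l$ be the history up to and including the starting profile of episode $l$. Let $\eta_l(\cdot)$ be the level function at that time. With $c_t$ the pairs visited in this episode, put

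$$Y_l=\max_{t<T}\ \eta_l(c_t)\,1\{\eta_l(c_t)>\eta_0\}\in[0,1].$$

If $Y_l=\eta>0$, the episode visits a pair that was not $\eta/2$-known at its start. The episode therefore adds a record at level $\eta/2$. By (5.3) and the left inequality of (2.2),

$$\sum_lY_l\le\sum_{\eta\in\{1,1/2,\dots,2\eta_0\}}\eta\,n(\eta/2)\lesssim\eta_0\,\iota\log^2(1/\eta_0)\,\Psi_\alpha(N,\eta_0).$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_{l\le j}(\frac12\mathbb E[Y_l\mid\mathcal G_l]-Y_l)$ is a supermartingale. The maximal inequality gives, with probability at least $1-\delta/2$,

$$\sum_l\mathbb E[Y_l\mid\mathcal G_l]\le2\sum_lY_l+2\log(2/\delta).$$

By (5.2) and $\gamma^T\le\eta_0$, the optimality gap in episode $l$ is at most

$$\frac{2C_2K}{1-\gamma}\big(2\eta_0+\mathbb E[Y_l\mid\mathcal G_l]\big).$$

It exceeds $\epsilon$ only if $\mathbb E[Y_l\mid\mathcal G_l]>\eta_0$. Divide the bound on the sum by $\eta_0$. The second claim follows from (2.2), which also gives $\Psi_\alpha(N,\eta_0)\ge\eta_0^{-2}$.

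*Final step: $\gamma(1+L_\mu)=1$.* Run the algorithm with exponent $\alpha'=1-1/\log(1/\epsilon)$ and $K=C\log(1/\epsilon)$. The constants above and in Lemma 5.2 are uniform over exponents in $[1/2,1]$. Now $\eta_0\asymp\epsilon/\log(1/\epsilon)$, so every $s\ge\eta_0^{1/\alpha'}$ satisfies $s\ge\epsilon^4$ and $s^{\alpha'-1}\le e^4$. Therefore

$$\Psi_{\alpha'}(N,\eta_0)\lesssim\Psi_1(N,\eta_0)\lesssim\Psi_1(N,\epsilon)\log^{d+2}(1/\epsilon).\qquad\blacksquare$$

## 6. Lower Bounds for Cooperative MARL

The lower bounds hold for an easier task. The reward is known, and the policy only has to be good at a typical starting profile.

**Theorem 6.1 (Lower bound).** Let $N\ge1$ and $\epsilon\le\epsilon_0$. Consider an algorithm that is given $\tilde r$ and a distribution on $\mathcal X^N$, and makes at most $n$ simulator calls. Suppose that, for every such distribution and every model satisfying Assumption 2.1, its output is $\epsilon$-optimal at an independent draw from the distribution with probability at least $2/3$. Then:

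1. $n\gtrsim\Psi_1(N,\epsilon)$.
2. If $\alpha<1$ and $L_\mu+L_\nu>1$, then $n\gtrsim\Psi_\alpha(N,\epsilon)/\log(1/\epsilon)$.

We use a version of the change-of-measure argument for bandits [2].

**Lemma 6.2 (Testing).** Let $J\ge2$, and index models by $\omega\in\{0,\dots,J\}^I$. Let $\mathcal R_{ij}$, for $1\le i\le I$ and $1\le j\le J$, be disjoint sets of pairs. Suppose that:

- outside these sets, the law of a sample does not depend on $\omega$;
- on $\mathcal R_{ij}$, it depends only on whether $\omega_i=j$, and $\mathrm{KL}(\text{law for }\omega_i\ne j\,\|\,\text{law for }\omega_i=j)\le\mathsf D\le\infty$.

If $\omega$ is uniform on $\{1,\dots,J\}^I$ and $n\le IJ/(8000\min\{1,\mathsf D\})$, then every estimator based on $n$ adaptive calls satisfies $\frac1I\sum_i\mathbb P(\hat\omega_i=\omega_i)\le3/5$.

### 6.1. A Family of Hidden Perturbations

Label two states and two actions $0$ and $1$. In this section write $t=\mu(1)$ and $v=\nu(1)$. In all the models below, the next state of every agent is $0$ or $1$.

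Let $\ell=\min\{L_\mu/2,L_\nu/2,1/2000\}$. Fix a small height $\beta>0$ and a radius $R\ge0$. Choose points $\mu^1,\dots,\mu^I\in\mathcal P_N(\mathcal X)$ at mutual distance at least $2\beta/\ell$. Choose points $\nu^1,\dots,\nu^J\in\mathcal P_N(\mathcal U)$ at mutual distance at least $2(R+\beta/\ell)$. For a base level $p_0$, define

$$b_{ij}(z)=\big(\beta-\ell\|\mu-\mu^i\|-\ell(\|\nu-\nu^j\|-R)_+\big)_+,\qquad p_\omega(z)=p_0+\sum_{i:\,\omega_i\ne0}b_{i\omega_i}(z).$$

The sets $\{b_{ij}>0\}$ are disjoint. Thus $p_\omega$ is $\ell$-Lipschitz, with values in $[p_0,p_0+\beta]$. Take $\mathcal R_{ij}=\{c:b_{ij}(z(c))>0\}$.

Until Section 7 we set $R=0$. Grids of spacing $\lceil2N\beta/\ell\rceil/N$ then give

$$IJ\gtrsim\min\{N,1/\beta\}^d,\qquad J\ge2.\tag{6.1}$$

If $N$ exceeds a constant, the points can be taken in any fixed neighborhoods of the vertices $t=1$ and $v=1$.

Let $\mathbf x^i$ have distribution $\mu^i$, and let the starting profile be uniform on $\{\mathbf x^1,\dots,\mathbf x^I\}$. Let $B_j$ be the open ball of radius $R+\beta/\ell$ around $\nu^j$. For a policy $\pi$ started at $\mathbf x^i$, let $\varphi_i$ be the probability that its first action distribution lies in $B_{\omega_i}$. We will arrange that, for every $\omega\in\{1,\dots,J\}^I$,

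$$V^*(\mathbf x^i)-V^\pi(\mathbf x^i)\ge100\,\epsilon\,(0.99-\varphi_i).\tag{6.2}$$

An $\epsilon$-optimal policy then has $\varphi_i\ge0.98$. Drawing the first action of the learned policy thus identifies $\omega_i$ with average probability at least $\frac23\cdot0.98>\frac35$. Lemma 6.2 gives

$$n\gtrsim IJ\max\{1,1/\mathsf D\}.\tag{6.3}$$

*Proof of Theorem 6.1, part 1.* Take $p_0=1/2$, $\beta=100\epsilon/\gamma$ and $\tilde r=t$. Every agent moves to state $1$ with probability $p_\omega(z)$. Assumption 2.1 holds, and we may take $\mathsf D=6N\beta^2$.

Let $G(p)$ be the expectation of $V^*$ at a profile of independent Bernoulli$(p)$ states. Then

$$V^*(\mathbf x)=t+\gamma\max_\nu G(p_\omega(\mu,\nu)).$$

Let $K$ be the least Lipschitz constant of $V^*$ for $\rho$. By coupling, $G$ is $K$-Lipschitz. So $V^*-t$ has Lipschitz constant at most $4\ell K$, and $K\le1+4\ell K$. It follows that $V^*-t$, and hence $G(p)-p$, is $\frac1{400}$-Lipschitz. Consequently,

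$$V^*(\mathbf x^i)\ge t+\gamma G(\tfrac12)+\tfrac{399}{400}\gamma\beta,\qquad V^\pi(\mathbf x^i)\le t+\gamma G(\tfrac12)+\tfrac{401}{400}\gamma\beta\varphi_i.\tag{6.4}$$

This proves (6.2). By (6.1) and (6.3),

$$n\gtrsim\min\{N,1/\epsilon\}^d\max\{1,1/(N\epsilon^2)\}=\Psi_1(N,\epsilon).\qquad\blacksquare$$

### 6.2. Amplification beyond Contraction

Now let $\alpha<1$ and $L_\mu+L_\nu>1$. The perturbation will seed an epidemic, which spreads once the fraction of agents in state $1$ exceeds a threshold $\theta$. Varying $\theta$ produces the different noise scales in (2.1).

Fix $0<w\le\min\{1/4,1/L_\mu\}$ with $(L_\mu+L_\nu)(1-2w)\ge1$. Put $\theta_1=\min\{w/2,L_\mu/4\}$ and $r_0=(1-\gamma)w/8$. Let $\theta\in[0,\theta_1]$ with $N\theta$ an integer, and suppose $0\le p_0\le p_0+\beta\le\theta_1$.

An agent in state $1$ remains there with probability $f_1$. Any other agent moves there with probability $f_0$. These probabilities and the reward are

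$$\begin{aligned}f_1&=\max\{p_\omega,\ 1-L_\mu(t-w)_+-L_\nu(v-w)_+\},\\ f_0&=\max\big\{L_\mu\min\{t-\theta,\,2w-t\},\ \min\{p_\omega,\,L_\mu(t-\tfrac12)_+\}\big\},\\ \tilde r&=\tfrac12+r_0(t-\theta)_+-(t-\tfrac12)_+(1-\tfrac w2-v)_+ .\end{aligned}\tag{6.5}$$

All three take values in $[0,1]$. We have $|t-t'|\le\|\mu-\mu'\|/2$ and $|v-v'|\le\|\nu-\nu'\|/2$, and maxima and minima preserve Lipschitz bounds. So Assumption 2.1 holds. Two regions matter:

- If $t,v\ge1-w$, then $f_0=f_1=p_\omega$.
- If $t\le w$, then $f_0=L_\mu(t-\theta)_+$. If also $v=0$, then $f_1=1$.

Put $W=V^*-\frac1{2(1-\gamma)}$. Playing $v=1$ avoids the penalty term in $\tilde r$, and $t$ cannot increase once $t\le\theta$. Hence

$$0\le W\le w/8,\qquad W=0\ \text{ when }t\le\theta.\tag{6.6}$$

**Lemma 6.3 (Amplification).** Let $\alpha_\theta=\log(1/\gamma)/\log(1+L_\mu(1-\theta))$. Then $W(\mathbf x)\gtrsim(t-\theta)_+^{\alpha_\theta}$, uniformly in $N$, $\theta$ and $\omega$.

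*Proof of Theorem 6.1, part 2.* For bounded $N$ we have $\Psi_\alpha\lesssim\epsilon^{-2}\le\Psi_1$, and part 1 applies. So assume that $N$ exceeds a large constant.

*Step 1: the cost of a wrong first action.* Choose the points with $\mu^i(1),\nu^j(1)\ge1-w/2$. For small $\beta$, every $\mathcal R_{ij}$ lies in the first region. Let $G(p)$ now be the expectation of $W$ at independent Bernoulli$(p)$ states.

Consider the optimal continuation after a first action at $\mathbf x^i$, and subtract the common term $\frac1{2(1-\gamma)}+r_0(t-\theta)$ from its value.

- An action with distribution $\nu^{\omega_i}$ has value $\gamma G(p_0+\beta)$.
- An action with $\nu\notin B_{\omega_i}$ and $v\ge1-w$ has value at most $\gamma G(p_0)$.
- An action with $v<1-w$ pays a penalty of at least $w/8$. By (6.6), its value is at most $0\le\gamma G(p_0)$.

Thus (6.2) holds as soon as

$$\gamma\,\big(G(p_0+\beta)-G(p_0)\big)\ge100\,\epsilon.\tag{6.7}$$

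*Step 2: zero threshold.* Take $\theta=p_0=0$ and $\beta\ge1/N$. Then $G(0)=0$. If $Z\sim\mathrm{Bin}(N,\beta)$, the Paley–Zygmund inequality gives $\mathbb P(Z\ge N\beta/2)\ge1/8$. By Lemma 6.3,

$$G(\beta)-G(0)\gtrsim\beta^\alpha.\tag{6.8}$$

*Step 3: positive threshold.* Suppose $\theta=Ns^2$, where $N\theta$ is a positive integer and $\theta\log(1/s)\lesssim1$. Take $\beta\le s/22$ and $p_0=\theta-\beta$. Since $s\le\theta\le1/8$, every $p\in[p_0,\theta]$ satisfies $p(1-p)\ge\theta/4$. Bounding each Bernoulli divergence by the $\chi^2$ divergence, we may take

$$\mathsf D=4N\beta^2/\theta=4\beta^2/s^2.$$

Let $Z\sim\mathrm{Bin}(N,p)$, with variance $\sigma^2\ge(Ns)^2/4\ge1/4$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives $\mathbb E|Z-Np|\ge\sigma/\sqrt7$, so $\mathbb E(Z-Np)_+\ge Ns/11$. Hence

$$\mathbb E(Z/N-\theta)_+\ge s/22.$$

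Regard $W$ as a function of $Z$. By (6.6), Lemma 6.3 and Jensen's inequality,

$$G'(p)=\frac{\mathbb E[W(Z)(Z-Np)]}{p(1-p)}\gtrsim\frac N\theta\,\mathbb E\big[(Z/N-\theta)_+^{1+\alpha_\theta}\big]\gtrsim s^{\alpha_\theta-1}.$$

Since $\alpha_\theta\le\alpha+C\theta$ and $\theta\log(1/s)\lesssim1$, we conclude that

$$G(p_0+\beta)-G(p_0)\gtrsim\beta s^{\alpha-1}.\tag{6.9}$$

*Final step: choice of the threshold.* Let $s_*$ attain the maximum in (2.1), and put

$$\theta_*=\frac{\theta_1}{\log(e/s_-(\epsilon))}.$$

Then $\theta_*\gtrsim1/\log(1/\epsilon)$. Also $N\theta_*\ge N\theta_1/\log(eN)\ge1$. Define $s$ by

$$N^2s^2=\big\lfloor\min\{N^2s_*^2,\ N\theta_*\}\big\rfloor\ge1.$$

Then $s\le s_*$ and $Ns^2\le\theta_*$. Moreover,

$$\text{either }s_*=\epsilon^{1/\alpha},\quad\text{or }s_*\le N^{-1/2}\text{ and }s^2\ge\theta_*s_*^2/2.\tag{6.10}$$

Choose large constants $C_3$, $C_4$, $C_5$, in this order.

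Suppose $s\ge C_4\epsilon^{1/\alpha}$. The second alternative of (6.10) holds, and it implies $\theta_*\log(1/s)\lesssim1$. Apply Step 3 with $\theta=Ns^2$ and $\beta=C_3\epsilon s^{1-\alpha}$. The choice of $C_3$ gives (6.7) through (6.9), and the choice of $C_4$ gives $\beta\le s/22$. By (6.1) and (6.3),

$$n\gtrsim F(s)\ge(s/s_*)^{2\alpha}F(s_*)\ge\tfrac12\theta_*\Psi_\alpha(N,\epsilon).$$

Suppose instead $s<C_4\epsilon^{1/\alpha}$. Then $1/N<C_4\epsilon^{1/\alpha}$, so Step 2 applies with $\beta=C_5\epsilon^{1/\alpha}$. By (6.8), condition (6.7) holds, and $n\gtrsim\epsilon^{-d/\alpha}$. On the other hand, (6.10) gives

$$\Psi_\alpha(N,\epsilon)\le\epsilon^{-d/\alpha}s_*^{2\alpha}\epsilon^{-2}\lesssim\epsilon^{-d/\alpha}/\theta_*.$$

In both cases $n\gtrsim\theta_*\Psi_\alpha(N,\epsilon)$. $\blacksquare$

**Remark 6.4 (Online optimality).** Suppose an online algorithm has at most $m$ episodes that are not $\epsilon$-optimal, with probability $0.9$. Run $10m$ episodes from independent draws of the starting distribution, and return the policy of a uniformly chosen episode. This solves the task of Theorem 6.1 with $10mT$ samples. So the online bound of Theorem 5.1 is also optimal up to logarithms, in the same range of parameters.

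**Remark 6.5 (The remaining parameters).** Let $L_\mu+L_\nu\le1<\gamma(1+L_\mu)$, and suppose there is a third state $2$. Take $w=1/4$. In (6.5), set $f_1\equiv1$, replace $(t-\frac12)_+$ in $f_0$ by $(\mu(2)-\frac12)_+$, and delete the penalty. Choose the $\mu^i$ in $\{t=0,\ \mu(2)\ge1-w/2\}$.

From $\mathbf x^i$, all agents use $f_0=p_\omega$, whatever the action. The set $\{0,1\}^N$ is absorbing, and (6.6) and Lemma 6.3 hold on it. On $\mathcal R_{ij}$, the two values of $f_0$ lie in $[p_0,1/2]$ and differ by at most $\beta$, so $\mathsf D$ is unchanged. The packing loses one dimension. The proof therefore gives part 2 with $d-1$ in place of $d$.

## 7. Cooperative MARL with a Common Policy

The approximation theorem of [9] concerns a narrower policy class. At each step the controller announces one rule $h\in\mathcal H=\{h:\mathcal X\to\mathcal P(\mathcal U)\}$, and the agents draw $u^j\sim h(x^j)$ independently.

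Let $V^{\rm c}$ and $Q^{\rm c}(\mathbf x,h)$ be the optimal value and Q functions for this class. Define $n^{\rm c}(N,\epsilon)$ like $n^*$, with the same simulator, but with the output and the benchmark restricted to this class. Put

$$\Psi^{\rm c}(N,\epsilon)=\min\{N,1/\epsilon\}^{|\mathcal X|-1}\ \min\{\sqrt N,1/\epsilon\}^{|\mathcal U|-1}\ \max\{1,1/(N\epsilon^2)\}.$$

**Theorem 7.1 (Common policies).** Let $\gamma(1+L_\mu+L_\nu)<1$. For all $N\ge1$ and $\epsilon\le\epsilon_0$,

$$\Psi^{\rm c}(N,\epsilon)\lesssim n^{\rm c}(N,\epsilon)\lesssim\Psi^{\rm c}(N,\epsilon)\log^3(1/\epsilon).$$

In particular, the worst rate over $N$ is $\epsilon^{-d}$ for $|\mathcal U|\ge3$, and $\epsilon^{-d-1/2}$ for $|\mathcal U|=2$. Both are smaller than the centralized rate $\epsilon^{-d-1}$.

**Lemma 7.2.** Under the condition of Theorem 7.1, $V^{\rm c}\in\mathcal F(K,1)$ for some $K\lesssim1$. The function $r+\gamma PV^{\rm c}$ changes by at most $K/N$ when one agent changes type. The function $Q^{\rm c}$ is $K$-Lipschitz in $\mathbf x$ for $\rho$, and in $h$ for $\max_x\|h(x)-h'(x)\|$.

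The next lemma shows that one data set can serve all rules $h$. It bounds the Shtarkov sum [18] of the possible laws of $\nu$.

**Lemma 7.3.** Fix $\mu\in\mathcal P_N(\mathcal X)$. Let $\lambda_h$ be the law of the empirical action distribution under $h$, and put $\lambda^*(\nu)=\max_h\lambda_h(\nu)$. Then

$$Z_\mu:=\sum_{\nu\in\mathcal P_N(\mathcal U)}\lambda^*(\nu)\lesssim N^{(|\mathcal U|-1)/2}.$$

*Proof of Theorem 7.1.* Let $\eta=\epsilon/C$ with $C$ large.

*Step 1: $N\ge\epsilon^{-2}$.* Fill the bins of Section 4 with exponent $1$ and $\eta_0\asymp\eta$. By (5.3), this takes $O(\epsilon^{-d}\log^3(1/\epsilon))$ calls. By Lemmas 5.2 and 7.2, with probability at least $2/3$, $Q^{\rm c}$ satisfies the Bellman equation of $(\hat r,\hat P)$ for common policies up to $O(\eta)$. By contraction, the solution of that equation is within $O(\eta)$ of $Q^{\rm c}$. Its greedy policy is therefore $\epsilon$-optimal.

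*Step 2: sampling for $N<\epsilon^{-2}$.* Choose an $\eta$-net $\mathcal N$ of $\mathcal P_N(\mathcal X)$ with $|\mathcal N|\lesssim\min\{N,1/\eta\}^{|\mathcal X|-1}$. Choose an $\eta$-net $\mathcal H_\eta$ of $\mathcal H$ of size polynomial in $1/\eta$. Let $\iota=C'\log(1/\eta)$ and $k=\lceil\iota/(N\eta^2)\rceil\ge\iota$.

For each $\mu\in\mathcal N$, draw $\lceil8kZ_\mu\rceil$ independent points $\nu$ from $\lambda^*/Z_\mu$. For each draw and each type $(x,u)$, call the simulator at a pair with marginals $(\mu,\nu)$ and with $N\min\{\mu(x),\nu(u)\}$ agents of that type. Such a pair exists, and no pair with these marginals has more agents of that type. These $|\mathcal X||\mathcal U|$ calls therefore suffice to assemble an exact sample at any pair with marginals $(\mu,\nu)$.

For each $h\in\mathcal H_\eta$, accept each draw independently with probability $\lambda_h(\nu)/\lambda^*(\nu)$. On acceptance, draw an action profile from its law under $h$ conditioned on $\nu$, and assemble a sample. The accepted samples are independent transitions from $\mu$ under $h$.

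Each draw is accepted with overall probability $1/Z_\mu$. By the Chernoff bound, at least $k$ are accepted, except with probability $e^{-k}$. By Lemma 7.3, the total number of calls is $O(\iota\Psi^{\rm c})$.

*Step 3: planning.* Apply the bounded differences inequality to the next states given the actions, and then to the actions. By Lemma 7.2, the variable $r(c)+\gamma V^{\rm c}(\mathbf x')$ is sub-Gaussian, with mean $Q^{\rm c}(\mu,h)$ and variance proxy $O(1/N)$.

For large $C'$, a union bound gives the following with probability at least $2/3$. For every $(\mu,h)\in\mathcal N\times\mathcal H_\eta$, there are $k$ accepted samples, and the average of this variable over the first $k$ is within $O(\eta)$ of its mean.

Build the empirical decision problem on $\mathcal N\times\mathcal H_\eta$, rounding next states to $\mathcal N$. By Lemma 7.2, $Q^{\rm c}$ satisfies its Bellman equation up to $O(\eta)$. The empirical Q function is thus within $O(\eta)$ of $Q^{\rm c}$. Rounding the current distribution and acting greedily loses $O(\eta)$ in $Q^{\rm c}$ at each step. This policy is $\epsilon$-optimal.

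*Final step: the lower bound.* Use the models of Theorem 6.1, part 1, now with $R=400\sqrt{|\mathcal U|/N}$. If $R\le1/2$, we can choose

$$J\gtrsim\min\{\sqrt N,1/\beta\}^{|\mathcal U|-1},\qquad J\ge2.$$

Under the constant rule $h\equiv\nu^j$, we have $\mathbb E\|\nu-\nu^j\|\le\sqrt{|\mathcal U|/N}$. Hence $\|\nu-\nu^j\|\le R$ with probability at least $399/400$. If $R>1/2$, then $N$ is bounded. In that case use $R=0$ and two vertices $\nu^1,\nu^2$, which common rules attain exactly.

Under the same $h$, two profiles at distance $\rho$ can be coupled so that $\|\mu-\mu'\|+\|\nu-\nu'\|\le4\rho$. The Lipschitz argument before (6.4) therefore applies to $V^{\rm c}$. It gives (6.4) with $(399/400)^2$ in place of $399/400$, which still implies (6.2) for common policies. Now (6.3) yields $n^{\rm c}\gtrsim\Psi^{\rm c}$. $\blacksquare$

## 8. Discussions and Future Works

**Related works on mean-field learning.** The closest work is [9], whose model we use. Carmona, Laurière and Tan [6] study Q-learning for the limit with common noise. The model-based bounds of [11, 15] also concern the infinite population, and [10] gives a lower bound for MFC that is exponential in the size of the individual model.

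Finite populations are approximated in [4, 14] and learned with linear features in [5]. Anand, Karmarkar and Qu [1] subsample $k$ agents in a model with a global agent, and obtain error $\tilde O(k^{-1/2})$. Wang, Yang and Wang [19] prove a "blessing of many agents", where $N$ counts the observed members of an infinite population. In our setting $N$ also changes the problem being solved, and Theorem 2.3 identifies when the extra observations outweigh the extra configurations. We know of no earlier matching bounds in both $N$ and $\epsilon$ for this model.

**Related works on the techniques.** Counting visits to unknown regions of a metric space follows [12]. Optimistic kernel planning with a regularizing envelope appears in [7]. Rule (4.2) is in the spirit of Lepski's method [13] and of estimators that adapt to low densities [16]. The ingredients specific to this paper are the sensitivity bound of Lemma 3.2, the allocation of samples across noise scales, the threshold family (6.5), and Lemma 7.3.

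**Limitations and extensions.** The exact rate for $L_\mu+L_\nu\le1<\gamma(1+L_\mu)$ remains open. We have not optimized the logarithms, or the dependence of the constants on $\gamma$, $|\mathcal X|$ and $|\mathcal U|$. The results concern samples, and the cost of planning in (4.3) still grows with $N$. The algorithm also observes individual transitions. It would be useful to know whether aggregate observations allow the same rates.

## References

[1] E. Anand, I. Karmarkar, and G. Qu, *Mean-field sampling for cooperative multi-agent reinforcement learning*, NeurIPS, 2025; arXiv:2412.00661.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, *The nonstochastic multiarmed bandit problem*, SIAM J. Comput., 32 (2002).

[3] M. G. Azar, R. Munos, and H. Kappen, *Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model*, Mach. Learn., 91 (2013).

[4] E. Bayraktar, N. Bäuerle, and A. D. Kara, *Finite approximations for mean field type multi-agent control and their near optimality*, arXiv:2211.09633.

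[5] E. Bayraktar and A. D. Kara, *Learning with linear function approximations in mean-field control*, arXiv:2408.00991.

[6] R. Carmona, M. Laurière, and Z. Tan, *Model-free mean-field reinforcement learning: mean-field MDP and mean-field Q-learning*, Ann. Appl. Probab., 33 (2023).

[7] O. D. Domingues, P. Ménard, M. Pirotta, E. Kaufmann, and M. Valko, *Kernel-based reinforcement learning: a finite-time analysis*, ICML, 2021.

[8] D. Freedman, *On tail probabilities for martingales*, Ann. Probab., 3 (1975).

[9] H. Gu, X. Guo, X. Wei, and R. Xu, *Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis*, SIAM J. Math. Data Sci., 3 (2021); arXiv:2002.04131.

[10] J. Huang, N. He, and A. Krause, *Model-based RL for mean-field games is not statistically harder than single-agent RL*, arXiv:2402.05724.

[11] J. Huang, B. Yardim, and N. He, *On the statistical efficiency of mean-field reinforcement learning with general function approximation*, AISTATS, 2024; arXiv:2305.11283.

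[12] S. Kakade, M. Kearns, and J. Langford, *Exploration in metric state spaces*, ICML, 2003.

[13] O. Lepski, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl., 35 (1990).

[14] M. Motte and H. Pham, *Quantitative propagation of chaos for mean field Markov decision process with common noise*, arXiv:2207.12738.

[15] B. Pásztor, I. Bogunovic, and A. Krause, *Efficient model-based multi-agent mean-field reinforcement learning*, arXiv:2107.04050.

[16] T. Patschkowski and A. Rohde, *Adaptation to lowest density regions with application to support recovery*, Ann. Statist., 44 (2016).

[17] D. Shah and Q. Xie, *Q-learning with nearest neighbors*, NeurIPS, 2018; arXiv:1802.03900.

[18] Yu. M. Shtarkov, *Universal sequential coding of single messages*, Probl. Inf. Transm., 23 (1987).

[19] L. Wang, Z. Yang, and Z. Wang, *Breaking the curse of many agents: provable mean embedding Q-iteration for mean-field reinforcement learning*, arXiv:2006.11917.

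## Appendix A. Proofs of Lemmas

*Proof of Lemma 2.2.* We have

$$F(s)=\min\{N^ds^{2\alpha}\epsilon^{-2},\ s^{-\kappa}\epsilon^{-d-2}\}.$$

If $\kappa\le0$, then $F$ is nondecreasing. Evaluating it at $s_+$ gives the first formula.

If $\kappa>0$, then $F$ increases up to $s^\circ=(N\epsilon)^{-1/(1-\alpha)}$ and decreases afterwards. The inequality $s^\circ\ge N^{-1/2}$ is equivalent to $N\le\epsilon^{-2/(1+\alpha)}$. Each of $s^\circ\ge1/N$ and $s^\circ\ge\epsilon^{1/\alpha}$ is equivalent to $N\le\epsilon^{-1/\alpha}$. So the maximizers in the three ranges are $N^{-1/2}$, $s^\circ$ and $\epsilon^{1/\alpha}$, which gives the second formula.

Thus $\Psi_\alpha$ is continuous and piecewise a power of $1/\epsilon$. Its exponents lie between $2$ and $\max\{d+2,d/\alpha\}$, because $d\ge2$, and $2/(1-\alpha)<d+2$ when $\kappa>0$. This proves (2.2). $\blacksquare$

*Proof of Lemma 3.1.* Let $\lambda=1+L_\mu$. Apply the same action profile to two state profiles at distance $\rho$. Then $\nu=\nu'$ and $\|\mu-\mu'\|\le2\rho$, so the rewards differ by at most $\min\{1,3\rho\}$. An agent with the same state in both profiles can be coupled to disagree next with probability at most $L_\mu\rho$. The expected next distance is therefore at most $\lambda\rho$.

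Consider the concave nondecreasing function

$$\Omega(\rho)=\sum_{j\ge0}\gamma^j\min\{1,3\lambda^j\rho\}=\min\{1,3\rho\}+\gamma\,\Omega(\lambda\rho).$$

By Jensen's inequality, the Bellman operator preserves the closed set of symmetric functions with modulus $\Omega$. So $V^*$ has modulus $\Omega$.

If $\alpha'\le1$ and $\gamma\lambda^{\alpha'}<1$, then $\Omega(\rho)\le3\rho^{\alpha'}/(1-\gamma\lambda^{\alpha'})$. This covers $\gamma\lambda\le1$. If $\gamma\lambda>1$, split the sum at $j_0=\lceil\log(1/\rho)/\log\lambda\rceil$. Both parts are $O(\gamma^{j_0})$, and $\gamma^{j_0}\le\rho^\alpha$. $\blacksquare$

*Proof of Lemma 3.2.* Put $\psi(a,b)=\min\{a^\alpha,\ a(1+b)^{(\alpha-1)/2}\}$. It is nondecreasing in $a$ and nonincreasing in $b$.

First move mass $\tau$ between two coordinates $y,y'$ of $p$, both of which stay at least $\underline p$ during the move. Couple the initial and final profiles so that the number $D$ of disagreements has mean $m\tau$. Since $\mathbb ED^\alpha\le\min\{(\mathbb ED)^\alpha,\mathbb ED\}$, the change in $\Gamma$ is at most

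$$N^{-\alpha}\min\{(m\tau)^\alpha,\ m\tau\}.$$

For a second bound, let $u=p(y)+p(y')$ and $\vartheta=p(y)/u$. Condition on which of the $m$ agents land in $\{y,y'\}$, say $M$ of them, and on the states of all remaining agents. The law of this information is constant during the move. Given it, $f=g(Z)$ with $Z\sim\mathrm{Bin}(M,\vartheta)$ and $|g(j)-g(j')|\le N^{-\alpha}|j-j'|^\alpha$. With $Z'$ an independent copy,

$$\Big|\frac{d}{d\vartheta}\mathbb Eg(Z)\Big|=\frac{|\mathbb E[(g(Z)-g(Z'))(Z-Z')]|}{2\vartheta(1-\vartheta)}\le N^{-\alpha}\frac{(M\vartheta(1-\vartheta))^{(1+\alpha)/2}}{\vartheta(1-\vartheta)}.$$

Average over $M$, using concavity and $\mathbb EM=mu$. The derivative of $\Gamma$ with respect to the moved mass is then at most

$$N^{-\alpha}m\big(mu\vartheta(1-\vartheta)\big)^{(\alpha-1)/2}$$

in absolute value. We have $u\vartheta(1-\vartheta)\ge\underline p/2$ and $\max\{1,m\underline p/2\}\ge(1+m\underline p)/3$. Together, the two bounds show that the move changes $\Gamma$ by at most $\sqrt3\,N^{-\alpha}\psi(m\tau,m\underline p)$.

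Now pass from $p$ to $p'$ in at most $|\mathcal X|$ such moves, each from a coordinate in excess to one in deficit, without overshooting. Put $a_y=m|p(y)-p'(y)|$ and $b_y=m\min\{p(y),p'(y)\}$. A move between $y$ and $y'$ has $m\tau\le\min\{a_y,a_{y'}\}$, and we may take $m\underline p=\min\{b_y,b_{y'}\}$. Hence

$$|\Gamma(p)-\Gamma(p')|\le\sqrt3\,|\mathcal X|\,N^{-\alpha}\max_y\psi(a_y,b_y).$$

Finally, $\psi(a,b)\le\sqrt2\,\psi(a,a+b)$. For $a\le1+b$, this follows from $1+a+b\le2(1+b)$. For $a>1+b$, it follows from

$$a(1+a+b)^{(\alpha-1)/2}\ge a^{(1+\alpha)/2}/\sqrt2\ge a^\alpha/\sqrt2.$$

Since $N^{-\alpha}\psi(a_y,a_y+b_y)=\min\{\Delta_y^\alpha,\Delta_y\sigma_y^{\alpha-1}\}$, the lemma follows. $\blacksquare$

*Proof of Lemma 5.2.* We use Freedman's inequality [8] in the following form. A martingale starting at zero, with increments bounded by $1$ and total conditional variance at most $v$, exceeds $\sqrt{2v\iota}+\iota$ in absolute value with probability at most $2e^{-\iota}$.

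Fix a bin and a state $y$, and let $p^+=\max_{z\in D}P(\xi,z)(y)$. Whether an agent is recorded is decided before its transition. So the centered indicators that recorded agents land in $y$ are martingale differences, with total conditional variance at most $kMp^+$. Let $\bar p$ be the average of their conditional means. Except with probability $2e^{-\iota}$, if the bin fills then

$$|\hat p_s(y)-\bar p|\le\sqrt{\frac{2p^+\iota}{kM}}+\frac\iota{kM}.$$

By (4.1), the number of bins is at most polynomial in $1/\eta_0$, uniformly in $N$. So these inequalities all hold with probability at least $1-\delta/2$.

Let $\eta=\eta(c)<1$. Consider a large type with $m$ agents and true law $p$. For each $s$, we have $|\bar p-p(y)|\lesssim a$ and $p^+\le p(y)+Ca$. If $s\ge\sqrt{mp(y)}/N$, then (4.1) gives $mp^+/N^2\le s^2+Ca/N\lesssim s^2$. Using $m<2M$ and $\iota/k\le a^2/s^2$,

$$\frac mN|\hat p_s(y)-p(y)|\le Ca+\frac{2a}s\sqrt{\frac{mp^+}{N^2}}+\frac{2a^2}{Ns^2}\le C_1a.$$

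This fixes $C_1$, and shows that the true law satisfies (4.2).

Let $p'$ be the solution of (4.2) chosen by the algorithm. For each $y$, let $s$ be the smallest element of $\mathcal S_\eta$ that is at least $\sqrt{m\max\{p(y),p'(y)\}}/N$. It exists because $s_+\ge N^{-1/2}$, and it satisfies $s\le2\max\{\eta^{1/\alpha},\sigma_y\}$. Both $p$ and $p'$ obey (4.2) at this scale. Therefore

$$\Delta_y\le4C_1\eta\max\{\eta^{1/\alpha},\sigma_y\}^{1-\alpha}.$$

If $\sigma_y\le\eta^{1/\alpha}$, then $\Delta_y^\alpha\lesssim\eta$. Otherwise $\Delta_y\sigma_y^{\alpha-1}\lesssim\eta$. By Lemma 3.2, replacing $p$ by $p'$ changes the expectation of $f$ by $O(K\eta)$, whatever the laws of the other agents. The reward error for this type is at most $2da\le2d\eta$.

A type that is not large affects the expectation of $f$ by at most $K(m/N)^\alpha\le K\eta$, and the average reward by at most $\eta$. Replacing the types one at a time proves (5.1). If $\eta(c)=1$, the error is at most $1+K\le2K$. $\blacksquare$

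*Proof of Lemma 6.2.* We may assume $n\ge1$. Let $b=20n/I$. For each $i$, consider the modified algorithm that stops without a guess rather than make more than $b$ calls in $\bigcup_j\mathcal R_{ij}$. By Markov's inequality, the probability of stopping, averaged over $i$ and the prior, is at most $1/20$.

Fix $i$ and the other coordinates of $\omega$. Let $\mathbb P_j$ be the law of the modified run when $\omega_i=j$, including $j=0$. Let $n_j$ count its calls in $\mathcal R_{ij}$.

The runs under $\mathbb P_0$ and $\mathbb P_j$ can be coupled to agree until the first such call. Hence

$$\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le\mathbb P_0(n_j\ge1)\le\sqrt{\mathbb E_0n_j}.$$

If $\mathsf D<\infty$, the chain rule and Pinsker's inequality also give the bound $\sqrt{\mathsf D\,\mathbb E_0n_j/2}$. Since $\sum_jn_j\le b$,

$$\frac1J\sum_{j=1}^J\mathbb P_j(\hat\omega_i=j)\le\frac1J+\sqrt{\frac{\min\{1,\mathsf D\}\,b}J}\le\frac12+\frac1{20}.$$

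Adding the probability of stopping gives $3/5$. $\blacksquare$

*Proof of Lemma 6.3.* Put $L=L_\mu$, $\Lambda=1+L(1-\theta)$ and $y_0=(8(1+L)+8/w)^{-1}$. Let all agents play action $0$ while $t\le w$, and action $1$ otherwise. This policy never pays the penalty. If $t-\theta>y_0$, its first reward already proves the claim. So assume $0<t-\theta\le y_0$.

Let $Z_0=N(t-\theta)$, a positive integer. Until the first time that $t>w$, the number of agents in state $1$ in excess of $N\theta$ follows the nondecreasing chain

$$Z_{j+1}=Z_j+\mathrm{Bin}\big(N(1-\theta)-Z_j,\ \min\{1,LZ_j/N\}\big).$$

Let this chain run forever. Its increments have conditional mean and variance at most $(\Lambda-1)Z_j$. Thus $\mathbb EZ_j\le\Lambda^jZ_0$ and $\mathbb EZ_{j+1}^2\le\Lambda^2\mathbb EZ_j^2+(\Lambda-1)\Lambda^jZ_0$. Summing this recursion and using $Z_0\ge1$,

$$\mathbb EZ_j^2\le2\Lambda^{2j}Z_0^2.$$

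The inequality $\min\{1,x\}\ge x-x^2$ gives

$$\mathbb EZ_{j+1}\ge\Lambda\,\mathbb EZ_j-L(1+L)\,\mathbb EZ_j^2/N.$$

Write $y=\Lambda^jZ_0/N$. Summing again, with $\Lambda-1\ge L/2$, we obtain $\mathbb EZ_j/N\ge y-4(1+L)y^2$. Therefore, whenever $y\le y_0$,

$$\mathbb E\min\{Z_j/N,\ w/2\}\ge y-4(1+L)y^2-4y^2/w\ge y/2.$$

Take the largest $j$ with $y\le y_0$. Then $y\ge y_0/(1+L)$ and $\gamma^j\ge(t-\theta)^{\alpha_\theta}$.

Keep only the reward at the earlier of time $j$ and the first time the fraction in state $1$ exceeds $w$. At the latter time, the excess is at least $w-\theta\ge w/2$. All other terms of $\tilde r-\frac12$ are nonnegative, so

$$W(\mathbf x)\ge r_0\gamma^j\,\mathbb E\min\{Z_j/N,\ w/2\}\gtrsim(t-\theta)^{\alpha_\theta}.\qquad\blacksquare$$

*Proof of Lemma 7.2.* Suppose two pairs differ in the types of a fraction $\rho$ of the agents. Their rewards differ by at most $5\rho$. Their next profiles can be coupled at expected distance at most $(1+L_\mu+L_\nu)\rho$.

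Set $K=5/(1-\gamma(1+L_\mu+L_\nu))$. If $f\in\mathcal F(K,1)$, then $r+\gamma Pf$ is $K$-Lipschitz on pairs. Under the same rule $h$, an agent with the same state in two profiles can be given the same action. So the Bellman operator for common policies preserves $\mathcal F(K,1)$. This proves all claims except continuity in $h$, which follows by maximally coupling the action of each agent. $\blacksquare$

*Proof of Lemma 7.3.* Let $(m_{xu})$ be the table of type counts. Its rows are independent multinomials, with sums $n_x=N\mu(x)$. We assign a *shape* to each table, breaking ties by a fixed rule.

In each row, choose a largest entry $(x,u_x)$. Regard every other entry $e=(x,u)$ as an edge of weight $m_e$ between $u_x$ and $u$. This gives a connected multigraph on $\mathcal U$. Choose a spanning tree $\mathcal T$ of maximum weight. For $e\in\mathcal T$, let $w_e$ be the power of two with $w_e\le1+m_e<2w_e$. The shape is $((u_x),\mathcal T,(w_e))$. With $\mathbf e_u$ the unit vectors,

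$$N\nu=\sum_xn_x\mathbf e_{u_x}+\sum_{x,\ u\ne u_x}m_{xu}(\mathbf e_u-\mathbf e_{u_x}).\tag{A.1}$$

We first count the values of $\nu$ that occur with a given shape. Removing $e$ from $\mathcal T$ splits $\mathcal U$ into a set $\mathcal U_e$ and its complement. By maximality of $\mathcal T$, every edge across this cut has weight at most $m_e$. By (A.1), the integer $N\nu(\mathcal U_e)$ therefore takes $O(w_e)$ values. These integers determine $\nu$. So the shape allows $O(\prod_ew_e)$ values of $\nu$.

Next fix the shape and $\nu$. Condition on the entries that are neither tree edges nor of the form $(x,u_x)$. The vectors $\mathbf e_u-\mathbf e_{u_x}$ of the tree edges are linearly independent. Hence at most one completion of the table satisfies (A.1). Conditionally, the rows are still independent multinomials.

A multinomial outcome $(k_0,\dots,k_j)$ with total $k$ is most likely when the parameters equal its frequencies. If $k_0$ is the largest count, Stirling's formula bounds its probability by

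$$C\,\frac{\sqrt{1+k}}{\prod_{i\ge0}\sqrt{1+k_i}}\lesssim\prod_{i\ge1}(1+k_i)^{-1/2}.$$

Thus, for every $h$, the given shape and $\nu$ occur together with probability $O(\prod_ew_e^{-1/2})$.

Combining the two estimates,

$$Z_\mu\lesssim\sum_{\text{shapes}}\ \prod_{e\in\mathcal T}w_e^{1/2}.$$

There are $O(1)$ choices of $((u_x),\mathcal T)$. Each of the $|\mathcal U|-1$ numbers $w_e$ is a power of two no larger than $N+1$. The sum is therefore $O(N^{(|\mathcal U|-1)/2})$. $\blacksquare$
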